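\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\sf T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\tw}{\widetilde{\boldsymbol{w}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\defeq}{\overset{\Delta}{=}}
\allowdisplaybreaks

\title{The Exact Order of the Steady-State Error of\\ Adversarial Diffusion Learning under Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

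\begin{document}
\maketitle

\begin{abstract}
Adversarial diffusion training with step-size $\mu$ is known to reach a mean-square error of $O(\mu)$ when the losses are strongly convex. We remove strong convexity and determine the order of the error. For nondegenerate gradient noise with three moments, it is $\Theta(r(\mu)^2)$ at every agent, where $r(\mu)$ is the radius of the set on which the robust risk is within $\mu$ of its minimum. The $O(\mu)$ guarantee therefore holds if, and only if, the risk grows at least quadratically at its minimizer. We also show that the moment condition is sharp, identify the leading constant under an extreme-point condition, and apply the results to unregularized robust logistic regression.
\end{abstract}

\section{Introduction}

A classifier that performs well on clean data can fail after slight, carefully chosen changes to its input \cite{szegedy}. Adversarial training responds by fitting the model to the worst admissible perturbation of every sample \cite{madry}. Cao, Rizk, Vlaski and Sayed \cite{cao} carried this idea to networks by means of the diffusion strategy. Their main theorem bounds the limiting mean-square error of every agent by $O(\mu)$, assuming strongly convex and smooth losses, bounded gradient disagreement, and a unique worst-case perturbation. Strong convexity excludes the logistic loss used in their own experiments. It is therefore natural to ask when the $O(\mu)$ bound actually holds, and what replaces it otherwise.

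The network results of which we are aware do not answer this question. The extended work \cite{cao2} allows heterogeneous agents and non-unique or inexact perturbations. Its steady-state mean-square-error bound still uses strong convexity, while for convex losses it gives a sublinear guarantee for approaching the minimum. A similar division appears for smooth decentralized learning in \cite{koloskova}. Strong convexity also underlies the subgradient analysis of \cite{ying} and the classical steady-state formulas of \cite{sayed}.

More is known for a single agent with a smooth risk. Following \cite{gadat}, Zhang, Huo, Chen and Xie \cite{subquad} obtain moment bounds and geometric ergodicity for risks that are locally strongly convex and grow like $\|w\|^p$, $1\le p<2$. They require a Lipschitz gradient and noise with stretched-exponential tails. Following \cite{chen,wang}, Zhang, Mao and Mukherjee \cite{flat} prove a weak limit on the scale $\mu^{1/m}$ for $C^2$ convex risks whose Hessian is of order $\|w-w^\star\|^{m-2}$, and for separable sums of such risks. They allow Markovian noise, but also require exponential-type moments when the growth is subquadratic. These two works are the closest to ours. Adversarial risks need not meet their smoothness conditions, since the inner maximization can create kinks.

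In this work, we study the algorithm of \cite{cao} without modification, for convex losses and over any strongly-connected graph. We assume no curvature, no power law at the minimizer, no differentiability of the risks, and no bound on gradient disagreement. Theorem~\ref{th:order} gives matching upper and lower bounds on the steady-state error, and hence a necessary and sufficient condition for the conclusion of \cite{cao}. For that conclusion, growth of order $p$ at infinity calls for only $4-p$ noise moments, and Theorem~\ref{th:moment} shows that this number cannot be lowered. Theorem~\ref{th:constant} gives the error up to a factor $1+o(1)$, in particular whenever the worst-case perturbation is unique at the minimizer.

\section{Problem Setting}

Agent $k\in\{1,\dots,K\}$ receives samples $\bxi_{k,n}=(\boldsymbol{x}_{k,n},\boldsymbol{y}_{k,n})$, $n\ge1$, distributed as $\bxi_k$. The samples are independent over $k$ and $n$, and their distribution may depend on $k$. The attacker of agent $k$ chooses from a compact set $\mathcal S_k$, such as the ball $\|\delta\|\le\epsilon$. For $\xi=(x,y)$ and $w\in\R^M$, let
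\begin{equation}
f_k(w;\xi)\defeq\max_{\delta\in\mathcal S_k}Q_k(w;x+\delta,y),\qquad
J_k(w)\defeq\E f_k(w;\bxi_k),\qquad
J(w)\defeq\sum_{k=1}^K\pi_kJ_k(w).
\end{equation}
The loss $Q_k$ and its gradient $\nabla_wQ_k$ are Borel and continuous in $(w,x)$, and the risks are finite. Let $\delta_k^\star(w;\xi)$ be any Borel choice of a maximizer, and define
\begin{equation}
q_k(w;\xi)\defeq\nabla_wQ_k\big(w;x+\delta,y\big)\big|_{\delta=\delta_k^\star(w;\xi)},\qquad
g_k(w)\defeq\E q_k(w;\bxi_k).
\end{equation}
For convex losses, $q_k(w;\xi)\in\partial f_k(w;\xi)$, and hence $g_k(w)\in\partial J_k(w)$. Starting from fixed vectors $w_{k,0}$, the adversarial diffusion strategy of \cite{cao} runs
\begin{subequations}\label{alg}
\begin{align}
\boldsymbol{\phi}_{k,n}&=\bw_{k,n-1}-\mu\,q_k(\bw_{k,n-1};\bxi_{k,n}),\\
\bw_{k,n}&=\sum_{\ell\in\mathcal N_k}a_{\ell k}\boldsymbol{\phi}_{\ell,n},
\end{align}
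\end{subequations}
where $\mathcal N_k$ is the neighborhood of agent $k$. With $w^\star$ denoting the minimizer of $J$, the quantity of interest is the mean-square deviation
\begin{equation}
\MSD_k(\mu)\defeq\limsup_{n\to\infty}\E\|\tw_{k,n}\|^2,\qquad \tw_{k,n}\defeq w^\star-\bw_{k,n}.
\end{equation}

\section{Convergence Analysis}

We first state the assumptions, then the auxiliary results, and then the theorems that rest on them. All proofs are in the appendices. The symbols $c$ and $C$ denote positive constants that may depend on the problem, the graph and the initial vectors, but not on $\mu$ or $n$.

\begin{assumption}\label{as:graph}
\textbf{(Strongly-connected graph)} The matrix $A=[a_{\ell k}]$ is nonnegative with $A\T\one=\one$. Its graph is strongly-connected and has at least one self-loop. As in \cite{cao2}, the weights form its Perron vector: $A\pi=\pi$, $\one\T\pi=1$, $\pi_k>0$. \hfill$\square$
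\end{assumption}

\begin{assumption}\label{as:convex}
\textbf{(Convexity)} Each $Q_k$ is convex in $w$, and $J$ has a unique minimizer $w^\star$. \hfill$\square$
\end{assumption}

\begin{assumption}\label{as:growth}
\textbf{(Affine Lipschitz gradients and noise envelope)} There are $L>0$ and functions $b_k$ with $\E b_k(\bxi_k)^2<\infty$ such that, for all $w,w',\xi$,
\begin{equation}\label{afflip}
\|g_k(w)-g_k(w')\|\le L\|w-w'\|+L,\qquad \|q_k(w;\xi)-g_k(w)\|\le b_k(\xi).
\end{equation}
\hfill$\square$
\end{assumption}

For square-integrable data, Assumption~\ref{as:growth} follows from the smoothness conditions of \cite{cao}. Indeed, they place $q_k(w;\xi)$ within $C(\|x\|+|y|+\epsilon)$ of the Lipschitz map $w\mapsto\nabla_wQ_k(w;0,0)$. The next assumption is not used in the upper bounds of Theorem~\ref{th:order}. A lower bound needs some such condition, since a noiseless recursion may converge to $w^\star$ exactly.

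\begin{assumption}\label{as:noise}
\textbf{(Nondegenerate noise)} There is $\sigma>0$ such that $\Cov\,q_k(w;\bxi_k)\succeq\sigma^2I$ for all $k$ and all $w$ in a neighborhood of $w^\star$. \hfill$\square$
\end{assumption}

The error will be expressed through the radius of a sublevel set of the robust risk:
\begin{equation}
r(\mu)\defeq\max\big\{\|w-w^\star\|:\ J(w)\le J(w^\star)+\mu\big\}.
\end{equation}
A finite convex function with a unique minimizer has compact sublevel sets, so $r(\mu)$ is finite and tends to zero with $\mu$. Convexity along rays from $w^\star$ gives, for $\mu\le1$,
\begin{equation}\label{rfacts}
r(\mu)\ge\mu\,r(1),\qquad J(w)-J(w^\star)\ge\mu\,\frac{\|w-w^\star\|}{r(\mu)}\quad\text{if }\|w-w^\star\|\ge r(\mu).
\end{equation}

In the lemmas, and in the proofs of the theorems, we translate the problem so that $w^\star=0$ and $J(0)=0$. Let $\F_n$ be generated by the data up to time $n$, and let $W_n$ be the $K\times M$ matrix with rows $\bw_{k,n}\T$. Define the centroid $\bw_{c,n}=W_n\T\pi$ and the disagreement $V_n=W_n-\one\pi\T W_n$. The matrix $\bar A=A\T-\one\pi\T$ has spectral radius below one, so we may set
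\begin{equation}
P\defeq\sum_{j\ge0}(\bar A^j)\T\bar A^j,\qquad |V|^2\defeq\Tr(V\T PV),\qquad N_n^2\defeq\|\bw_{c,n}\|^2+|V_n|^2 .
\end{equation}
The norm $|\cdot|$ dominates the Frobenius norm. Since $\bar A\T P\bar A=P-I$, there is $\lambda\in(0,1)$ with $|\bar AV|\le\lambda|V|$ for all $V$. Finally, choose $d_k\in\partial J_k(0)$ with $\sum_k\pi_kd_k=0$, and put
\begin{equation}
D_n\defeq\sum_k\pi_k\big(g_k(\bw_{k,n})-d_k\big)\T\bw_{k,n}\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:drift}
\textbf{(Network drift)} Under Assumptions \ref{as:graph}--\ref{as:growth}, for small $\mu$ and $c_0=(1-\lambda)/2$,
\begin{align}
\E[N_{n+1}^2|\F_n]&\le N_n^2-\mu J(\bw_{c,n})-\tfrac{\mu}{2}D_n-c_0|V_n|^2+C\mu^2,\label{drift}\\
\E[\,|V_{n+1}|^2\,|\F_n]&\le\lambda|V_n|^2+C\mu^2(1+N_n^2).\label{disagree}
\end{align}
\hfill$\square$
\end{lemma}

Under strong convexity, \eqref{drift} is a contraction and can be iterated. In general the restoring force may stay bounded. Drift and conditional moment bounds alone then fail to control individual iterates at the critical moment order \cite{pemantle}. We therefore use the noise envelope to compare the network with a scalar Markov chain in the increasing convex order, a technique borrowed from queueing theory \cite{stoyan}.

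\begin{lemma}\label{lem:scalar}
\textbf{(Scalar comparison)} Fix $p\in[1,2]$, numbers $0<a\le1\le a'$, and a random variable $\beta\ge0$ with $\E\beta^{4-p}<\infty$. Let $0<\tau\le\tau_0\defeq\frac12(a+a')^{-1/2}$. Let $\varphi:[0,\infty)\to[0,\infty)$ be concave with $u^{p-1}\le\varphi(u)\le u$ for $u\ge1$, and put
\[
\psi(u)\defeq u-\tau^2\big(a\varphi(u)-a'/u\big).
\]
Suppose that $Y_n\ge1$ is adapted, $Y_0$ is deterministic, and
\begin{equation}\label{scalarhyp}
\E[Y_{n+1}|\F_n]\le\psi(Y_n),\qquad \big|Y_{n+1}-\E[Y_{n+1}|\F_n]\big|\le\tau\beta_{n+1},
\end{equation}
where $\beta_{n+1}$ is independent of $\F_n$ and distributed as $\beta$. Then, with $\theta=a\tau^2\varphi(2Y_0)/(4Y_0)$,
\begin{equation}\label{scalarconc}
\E Y_n^2\le C+2(1-\theta)^{2n}Y_0^2,\qquad \limsup_{n\to\infty}\E(Y_n-T)_+^2\le\omega(T).
\end{equation}
Here $C$ and $\omega$ depend only on $p,a,a'$ and the law of $\beta$, and $\omega(T)\to0$ as $T\to\infty$. \hfill$\square$
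\end{lemma}

These two lemmas lead to our main result.

\begin{theorem}\label{th:order}
\textbf{(Exact order of the network mean-square error)} Let Assumptions \ref{as:graph}--\ref{as:growth} hold. For sufficiently small $\mu$, every agent running \eqref{alg} satisfies the following.

\noindent(a) If $\E b_\ell(\bxi_\ell)^3<\infty$ for all $\ell$, then
\begin{equation}
\E\|\tw_{k,n}\|^2\le C\big(1-c\mu^2/r(\mu)\big)^n+C\,r(\mu)^2 .
\end{equation}

\noindent(b) Suppose that, for some $p\in[1,2]$ and $\kappa>0$, we have $\E b_\ell(\bxi_\ell)^{4-p}<\infty$ for all $\ell$ and
\begin{equation}\label{pgrowth}
J(w)-J(w^\star)\ge\kappa\min\{\|w-w^\star\|^2,\|w-w^\star\|^p\}\quad\text{for all }w.
\end{equation}
Then
\begin{equation}\label{omu}
\E\|\tw_{k,n}\|^2\le C(1-c\mu)^n+C\mu .
\end{equation}

\noindent(c) Under the hypothesis of (a) and Assumption~\ref{as:noise},
\begin{equation}\label{twosided}
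c\,r(\mu)^2\le\MSD_k(\mu)\le C\,r(\mu)^2 .
\end{equation}
In this case, $\MSD_k(\mu)=O(\mu)$ if, and only if, there is $\kappa>0$ such that
\begin{equation}\label{qg}
J(w)-J(w^\star)\ge\kappa\|w-w^\star\|^2\quad\text{for all $w$ near $w^\star$.}
\end{equation}
\hfill$\square$
\end{theorem}

The theorem of \cite{cao} is contained in part (b) with $p=2$. At the other end, the local condition \eqref{qg} implies \eqref{pgrowth} with $p=1$ and a smaller $\kappa$, by convexity. With three noise moments, therefore, both the $O(\mu)$ error and the exponential rate follow from a condition on the aggregate risk at one point. Part (c) shows that no weaker condition will do, and it covers the remaining risks as well. Growth of order $\|w-w^\star\|^m$ near $w^\star$, with $m\ge1$, gives an error of $\Theta(\mu^{2/m})$. Growth of order $\exp(-1/\|w-w^\star\|)$ gives $\Theta(1/\ln^2(1/\mu))$.

We next show that the moments beyond the second are needed. A sample gradient of size $x$ produces a squared error of order $x^2$ that persists for about $x^{2-p}$ iterations. For $p=1$, this is the mechanism behind the moment condition of Kiefer and Wolfowitz for waiting times \cite{kw}.

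\begin{theorem}\label{th:moment}
\textbf{(Necessity of the moment condition)} Let Assumptions \ref{as:graph} and \ref{as:convex} hold, and let $1\le p<2$. Suppose that $\|q_k(w;\xi)\|\le b_k(\xi)+L\|w-w^\star\|^{p-1}$ for all $k,w,\xi$, with $\E b_k(\bxi_k)^2<\infty$. Suppose also that one agent $\ell$ satisfies
\begin{equation}\label{heavy}
\PP\big(\|q_\ell(w;\bxi_\ell)\|>t\big)\ge\PP(\zeta>t)\quad\text{for all $w$ and $t\ge0$},
\end{equation}
where $\zeta\ge0$ and $\E\zeta^{4-p}=\infty$. Then $\MSD_k(\mu)=\infty$ for every agent $k$ and every $\mu>0$. \hfill$\square$
\end{theorem}

For example, take $Q_k=(1+\|w\|^2)^{p/2}+w\T x$, with $\ell_2$-bounded attacks and symmetric, square-integrable features. Then \eqref{pgrowth} holds, and $\PP(\|q_k\|>t)\ge\frac12\PP(\|\boldsymbol x_k\|-\epsilon>t)$ by symmetry. The error is $O(\mu)$ if all features have $4-p$ moments, and it is infinite otherwise.

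We turn to the constant in \eqref{twosided}. The set $\partial J_k(w^\star)$ consists of the expectations of the measurable selections of $\partial f_k(w^\star;\cdot)$ \cite[Ch.~7]{shapiro}. We can therefore fix selections $q_k^\star(\xi)\in\partial f_k(w^\star;\xi)$ with $\sum_k\pi_k\E q_k^\star(\bxi_k)=0$, and define
\begin{equation}
R\defeq\sum_k\pi_k^2\,\Cov\,q_k^\star(\bxi_k).
\end{equation}

\begin{assumption}\label{as:extreme}
\textbf{(Extreme subgradient)} The zero vector is an extreme point of $\partial J(w^\star)$. \hfill$\square$
\end{assumption}

If the worst-case perturbation at $w^\star$ is almost surely unique, as in \cite{cao}, then Danskin's theorem gives $\partial J(w^\star)=\{0\}$ and $q_k^\star=q_k(w^\star;\cdot)$. The assumption also permits kinks, such as that of $\max\{w,0\}+w^2$. In that case the sample gradients are discontinuous at $w^\star$, and the following lemma takes the place of continuity. It adapts the extreme-point arguments of \cite{olech,visintin}. For a matrix $W$ with rows $w_k\T$, write
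\[
g_c(W)\defeq\sum_k\pi_kg_k(w_k),\qquad \chi(W)\defeq\sum_k\E\|q_k(w_k;\bxi_k)-q_k^\star(\bxi_k)\|^2 .
\]

\begin{lemma}\label{lem:extreme}
\textbf{(Limit of the sample gradients)} Let Assumptions \ref{as:graph}--\ref{as:growth} and \ref{as:extreme} hold. If random matrices $W^j$ satisfy $\E\|W^j\|^2\to0$ and $\E g_c(W^j)\to0$, then $\E\chi(W^j)\to0$. \hfill$\square$
\end{lemma}

Let $g=\sum_k\pi_kg_k$, and let $B_t$ be a standard Brownian motion in $\R^M$. We compare the network with the Langevin equation
\begin{equation}\label{sde}
dX_t=-g(X_t)\,dt+(\mu R)^{1/2}dB_t .
\end{equation}

\begin{lemma}\label{lem:sde}
\textbf{(Reference process)} Let Assumptions \ref{as:graph}--\ref{as:growth} hold and let $R\succ0$. Equation \eqref{sde} has a unique strong solution and a unique invariant law $\nu_\mu$. For a square-integrable $X_0$ independent of $B$,
\begin{gather}
\E\|X_t\|^2\le\E\|X_0\|^2+\mu t\,\Tr R,\qquad \int\|w\|^3d\nu_\mu\le C\,r(\mu)^3,\label{sdemom}\\
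\|\mathrm{law}(X_t)-\nu_\mu\|_{\rm TV}\le C\,\frac{\E\|X_0\|+r(\mu)}{\sqrt{\mu t}}.\label{sdemix}
\end{gather}
If $R=\sigma_0^2I$, then $\nu_\mu$ has density proportional to $\exp(-2J(w)/(\mu\sigma_0^2))$. \hfill$\square$
\end{lemma}

\begin{theorem}\label{th:constant}
\textbf{(Leading constant)} Let Assumptions \ref{as:graph}--\ref{as:extreme} hold. In case (a) of Theorem~\ref{th:order}, $R\succ0$ and, as $\mu\to0$,
\begin{equation}\label{exact}
\MSD_k(\mu)=(1+o(1))\int\|w-w^\star\|^2\,\nu_\mu(dw).
\end{equation}
In case (b), $R\succ0$ and $\MSD_k(\mu)$ differs from this integral by $o(\mu)$. In either case, if $g(w)=H(w-w^\star)+o(\|w-w^\star\|)$ for some $H\succ0$, then
\begin{equation}\label{trace}
\MSD_k(\mu)=\frac\mu2\,\Tr(H^{-1}R)+o(\mu).
\end{equation}
The same statements hold with $\liminf_n$ in place of $\limsup_n$. \hfill$\square$
\end{theorem}

Expression \eqref{trace} is the classical formula for smooth, strongly convex risks \cite{sayed}. Here it needs curvature at one point only. Expression \eqref{exact} needs none, and it depends on the graph only through $\pi$. If the agents are identical and $A$ is doubly-stochastic, then $R$ is the single-agent covariance divided by $K$. Since $\mu$ and $R$ enter \eqref{sde} only through their product, $K$ cooperating agents with step-size $\mu$ have asymptotically the error of one agent with step-size $\mu/K$.

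Assumption~\ref{as:extreme} cannot simply be dropped. Take $M=1$, $Q_k=wx$, $\mathcal S_k=[-1,1]$, standard Gaussian features and $a_{\ell k}=1/K$, and use $\delta_k^\star=1$ at $w=0$. Then $J(w)=|w|$. The agents agree after one step, and each later increment has second moment at least $\mu^2$. Thus $\MSD_k(\mu)\ge\mu^2/4$ for every $K$. With $q_k^\star=x$, however, the integral in \eqref{exact} equals $\mu^2/(2K^2)$.

\section{Application to Logistic Regression}

We now analyze the problem that was simulated in \cite{cao}. Agent $k$ observes a feature vector $\bh_k$ and a label $\boldsymbol\gamma_k\in\{-1,1\}$. For $\epsilon>0$, its risk is
\begin{equation}
J_k(w)=\E\max_{\|\delta\|\le\epsilon}\ln\big(1+e^{-\boldsymbol\gamma_k(\bh_k+\delta)\T w}\big)=\E\ln\big(1+e^{\epsilon\|w\|-\boldsymbol\gamma_k\bh_k\T w}\big).
\end{equation}
This risk is neither strongly convex nor differentiable at the origin. Let $\bz$ be distributed as $\boldsymbol\gamma_k\bh_k$ with probability $\pi_k$. We assume that the pooled data cannot be separated with margin $\epsilon$:
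\begin{equation}\label{nonsep}
\PP(\bz\T u<\epsilon)>0\quad\text{for every unit vector }u.
\end{equation}
If \eqref{nonsep} fails for some $u$, then $J$ is nonincreasing in the direction $u$ and has no unique minimizer.

\begin{corollary}\label{cor}
\textbf{(Robust logistic regression)} Suppose that Assumption~\ref{as:graph} and \eqref{nonsep} hold, and that $\E\|\bh_k\|^2<\infty$ for all $k$. Then $J$ has a unique minimizer and satisfies \eqref{qg}.

\noindent(i) If $\E\|\bh_k\|^3<\infty$ for all $k$, then \eqref{omu} holds. If in addition $\epsilon>\|\E\bz\|$, then $w^\star=0$ and $\MSD_k(\mu)=O(\mu^2)$. If instead $\epsilon<\|\E\bz\|$ and Assumption~\ref{as:noise} holds, then \eqref{trace} holds with $H=\nabla^2J(w^\star)$.

\noindent(ii) Suppose that one agent $\ell$ has $\E\|\bh_\ell\|^3=\infty$ and $\eta\le\PP(\boldsymbol\gamma_\ell=1|\bh_\ell)\le1-\eta$ for some $\eta>0$. Then $\MSD_k(\mu)=\infty$ for all $k$ and all $\mu>0$. \hfill$\square$
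\end{corollary}

The $O(\mu)$ bound needs no regularizer and no rank condition on the features, because the attack supplies the missing curvature. The data of individual agents may even be separable.

\section{Conclusion}

We determined the order of the steady-state error of adversarial diffusion learning for convex losses. Under nondegenerate noise with three moments, quadratic growth at the robust model is necessary and sufficient for an $O(\mu)$ error. The number of moments required is sharp, and the leading constant is given by a Langevin equation when zero is an extreme subgradient. Our analysis assumes exact inner maximization and a noise envelope that is uniform in $w$. It does not track how the constants in Theorem~\ref{th:order} depend on the graph, and it leaves open the leading constant when Assumption~\ref{as:extreme} fails.

\appendix

\section{Proof of Lemma \ref{lem:drift}}

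Put $\bar J_k(w)=J_k(w)-J_k(0)-d_k\T w$ and $\bar g_k=g_k-d_k$. Then $\sum_k\pi_k\bar J_k=J$ and $0\le\bar J_k(w)\le\bar g_k(w)\T w$. By convexity and \eqref{afflip},
\begin{equation}\label{model}
\bar J_k(w+v)\le\bar J_k(w)+\bar g_k(w+v)\T v\le\bar J_k(w)+\bar g_k(w)\T v+L\|v\|^2+L\|v\|.
\end{equation}
Take $v=-\bar g_k(w)/(2L)$. Since the left side is nonnegative and $\|\bar g_k\|/2\le\|\bar g_k\|^2/(8L)+L/2$, we get $\|\bar g_k(w)\|^2\le8L\bar J_k(w)+4L^2$. Let $G_{n+1}$ have rows $q_k(\bw_{k,n};\bxi_{k,n+1})\T$. It follows that
\begin{equation}\label{selfbound}
\sum_k\|\bar g_k(\bw_{k,n})\|^2+\E[\|G_{n+1}\|^2|\F_n]\le C(1+D_n).
\end{equation}
By \eqref{afflip}, the left side is also at most $C(1+N_n^2)$.

The recursion gives $\bw_{c,n+1}=\bw_{c,n}-\mu G_{n+1}\T\pi$ and $V_{n+1}=\bar A(V_n-\mu G_{n+1})$. Hence
\begin{equation}\label{vstep}
|V_{n+1}|\le\lambda|V_n|+C\mu\|G_{n+1}\|,\qquad |V_{n+1}|^2\le\lambda|V_n|^2+C\mu^2\|G_{n+1}\|^2,
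\end{equation}
which proves \eqref{disagree}. Next, $g_c(W_n)=\sum_k\pi_k\bar g_k(\bw_{k,n})$ and $\|\bw_{c,n}-\bw_{k,n}\|\le|V_n|$. Thus \eqref{model} and \eqref{selfbound} give
\[
\bw_{c,n}\T g_c(W_n)\ge D_n-C|V_n|\sqrt{1+D_n},\qquad
J(\bw_{c,n})\le D_n+C|V_n|\sqrt{1+D_n}+L|V_n|^2 .
\]
Expanding $\|\bw_{c,n+1}\|^2$ and adding \eqref{vstep}, we obtain
\begin{align*}
\E[N_{n+1}^2|\F_n]+\mu J(\bw_{c,n})\le{}&N_n^2-\mu D_n-(1-\lambda-\mu L)|V_n|^2\\
&+C\mu|V_n|\sqrt{1+D_n}+C\mu^2(1+D_n).
\end{align*}
The mixed term is at most $\frac{1-\lambda}4|V_n|^2+C\mu^2(1+D_n)$. For small $\mu$, this gives \eqref{drift}. \qed

\section{Proof of Lemma \ref{lem:scalar}}

Since $\varphi$ is concave and nonnegative, it is nondecreasing, $\varphi(u)/u$ is nonincreasing, and its slope on $[1,\infty)$ is at most one. Because $\tau^2(a+a')\le1/4$, the map $\psi$ is convex and increasing on $[1,\infty)$, with $3u/4\le\psi(u)\le2u$. With $T_0=2a'/a$,
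\begin{equation}\label{psifacts}
\psi(u)\le u-\tfrac a2\tau^2\varphi(u)\quad(u\ge T_0),\qquad \psi(u)\le T_0\quad(1\le u\le T_0).
\end{equation}
The function $\Phi(u,t)=\max\{1,\psi(u)+t\}$ is jointly convex and nondecreasing in each argument.

\emph{Step 1: comparison with a Markov chain.} Let $\eta=e(\beta+\beta')$, where $\beta'$ is a copy of $\beta$, $e$ is a uniform sign, and the three are independent. Let $\Delta=Y_{n+1}-\E[Y_{n+1}|\F_n]$. Conditionally on $\F_n$, take an independent copy $(\Delta',\beta_{n+1}')$ of $(\Delta,\beta_{n+1})$. For convex $h\ge0$, and with all expectations conditional on $\F_n$,
\[
\E h(\Delta)\le\E h(\Delta-\Delta')=\E h(e|\Delta-\Delta'|)\le\E h(\tau\eta).
\]
The first step is Jensen's inequality. The last holds because $h(t)+h(-t)$ is nondecreasing for $t\ge0$.

Let $F\ge0$ be convex and nondecreasing on $[1,\infty)$, with at most quadratic growth. Then $\mathcal PF(u)=\E F(\Phi(u,\tau\eta))$ has the same properties. Since $Y_{n+1}\le\Phi(Y_n,\Delta)$, we have $\E[F(Y_{n+1})|\F_n]\le\mathcal PF(Y_n)$. By induction,
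\begin{equation}\label{icx}
\E F(Y_n)\le\E F(Z_n),\qquad Z_0=Y_0,\quad Z_{n+1}=\Phi(Z_n,\tau\eta_{n+1}),
\end{equation}
where the $\eta_n$ are independent copies of $\eta$.

\emph{Step 2: separating the initial condition.} Define
\[
U_0=1,\quad U_{n+1}=\Phi(U_n,2\tau\eta_{n+1}),\qquad z_0=2Y_0,\quad z_{n+1}=\Phi(z_n,0).
\]
Monotonicity and joint convexity give $Z_n\le(U_n+z_n)/2$ by induction. From \eqref{psifacts} and the monotonicity of $\varphi(u)/u$, we get $z_n\le\max\{T_0,(1-\theta)^nz_0\}$. The chain $U_n$ has a monotone update and starts at its smallest state. Its law is therefore stochastically nondecreasing in $n$.

\emph{Step 3: moments of $U_n$.} Let $T\ge T_0$ and $F(u)=(u-T)_+^{4-p}$ on $\R$. Each $\E F(U_n)$ is finite, and $F(\Phi(u,t))=F(\psi(u)+t)$. By \eqref{psifacts}, $F(\psi(u))\le F(u)$ for all $u\ge1$. For $u\ge2T$ we have $\psi(u)-T\ge u/4$, so
\[
F(u)-F(\psi(u))\ge F'(\psi(u))(u-\psi(u))\ge2(u/4)^{3-p}\,\tfrac a2\tau^2u^{p-1}\ge\tfrac a{16}\tau^2u^2 .
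\]
Moreover, $F''(v)\le6|v|^{2-p}\ind{v>T}$ almost everywhere. Since $\psi(u)\le2u$ and $2\tau\le1$, the remainder in the first-order expansion of $F(\psi(u)+2\tau\eta)$ about $\psi(u)$ is at most
\[
12\tau^2\eta^2\big(4u\,\ind{4u>T}+2|\eta|^{2-p}\ind{2|\eta|>T}\big).
\]
The linear term has mean zero. Summing over $n$ and using $F(U_0)=0$ and $F\ge0$, we find
\begin{equation}\label{cesaro}
\frac1j\sum_{n<j}\E\big[U_n^2\ind{U_n\ge2T}\big]\le\frac Cj\sum_{n<j}\E\big[U_n\ind{4U_n>T}\big]+C\,\E\big[|\eta|^{4-p}\ind{2|\eta|>T}\big].
\end{equation}
Take $T=T_0$ and use $Cu\le u^2/2+C^2/2$. This bounds the time averages of $\E U_n^2$ by a constant. The sequence $\E U_n^2$ is nondecreasing, so $\sup_n\E U_n^2\le C$. For general $T$, the summands on the left of \eqref{cesaro} are also nondecreasing in $n$. Hence
\[
\sup_n\E\big[U_n^2\ind{U_n\ge2T}\big]\le C/T+C\,\E\big[|\eta|^{4-p}\ind{2|\eta|>T}\big],
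\]
which tends to zero as $T\to\infty$. Finally, $Z_n^2\le(U_n^2+z_n^2)/2$, and $(Z_n-2T)_+\le(U_n-2T)_+$ once $z_n\le T_0$. Both claims now follow from \eqref{icx}. \qed

\section{Proof of Theorem \ref{th:order}}\label{app:order}

\emph{Reduction to Lemma~\ref{lem:scalar}.} Suppose that $\rho\ge\mu$, that $\varphi$ is as in that lemma, and that
\begin{equation}\label{profile}
J(w)\ge\mu\,u\varphi(u)\quad\text{whenever }u=\|w\|/\rho\ge1.
\end{equation}
Put $\tau=\mu/\rho$ and $Y_n=(1+N_n^2/\rho^2)^{1/2}$. If $Y_n\ge2$, then $\|\bw_{c,n}\|\ge\rho Y_n/2$ or $|V_n|\ge\rho Y_n/2$. In the first case $\mu J(\bw_{c,n})\ge\mu^2Y_n\varphi(Y_n)/4$, because $\varphi(u/2)\ge\varphi(u)/2$. In the second case $|V_n|^2$ obeys the same lower bound. If $Y_n<2$, then $Y_n\varphi(Y_n)\le4$. In all cases,
\[
\mu J(\bw_{c,n})+c_0|V_n|^2\ge\tfrac{c_0}4\mu^2\big(Y_n\varphi(Y_n)-4\big).
\]
Thus \eqref{drift} gives, with $a=c_0/8$ and a constant $a'\ge1$,
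\[
\E[Y_{n+1}^2|\F_n]\le Y_n^2-2a\tau^2Y_n\varphi(Y_n)+2a'\tau^2 .
\]
Since $Y_{n+1}\le(Y_{n+1}^2+Y_n^2)/(2Y_n)$, the first condition in \eqref{scalarhyp} follows.

Next, $Y_{n+1}$ is a $(C/\rho)$-Lipschitz function of $W_{n+1}$, and $W_{n+1}$ lies within $C\mu\,\bar b_{n+1}$ of its conditional mean, where $\bar b_n=\max_kb_k(\bxi_{k,n})$. The second condition therefore holds with $\beta_n=C(\bar b_n+\E\bar b_1)$. None of $a,a',\beta,\tau_0$ depends on $\mu$, $\rho$ or $\varphi$. If $\tau\le\tau_0$ and $\E\bar b_1^{4-p}<\infty$, Lemma~\ref{lem:scalar} yields
\begin{equation}\label{nbound}
\tfrac12\E\|\bw_{k,n}\|^2\le\E N_n^2\le C\rho^2+2(1-\theta)^{2n}(\rho^2+N_0^2).
\end{equation}

\emph{Part (a).} Take $p=1$, $\varphi\equiv1$ and $\rho=\max\{r(\mu),\mu/\tau_0\}$. By \eqref{rfacts}, condition \eqref{profile} holds and $\rho\le Cr(\mu)$. Since $\rho Y_0\le C$, we have $\theta\ge c\mu^2/r(\mu)$.

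\emph{Part (b).} Take $\rho=\sqrt{\mu/\kappa}$ and $\varphi(u)=\min\{u,\rho^{p-2}u^{p-1}\}$. For small $\mu$ we have $\rho\le1$ and $\tau=\sqrt{\kappa\mu}\le\tau_0$, so these choices are admissible. Condition \eqref{profile} follows from \eqref{pgrowth}. Also, $\theta=\frac a2\kappa\mu\min\{1,(2\rho Y_0)^{p-2}\}\ge c\mu$.

In both cases $r(\mu)\le\rho$, and \eqref{disagree} and \eqref{nbound} imply
\begin{equation}\label{vbound}
\limsup_{n\to\infty}\E|V_n|^2\le C\mu^2 .
\end{equation}

\emph{Part (c).} Write $r=r(\mu)$ and $\mathcal E=\limsup_n\E N_n^2$, so that $\mathcal E\le Cr^2$. For small $\mu$ and large $n$, with probability at least $1/2$ all agents lie in the neighborhood of Assumption~\ref{as:noise}. On that event, the conditional covariance of $\bw_{k,n+1}$ is at least $\mu^2\sigma^2\sum_\ell a_{\ell k}^2\,I$. Therefore
\begin{equation}\label{onestep}
\MSD_k(\mu)\ge\mu^2\sigma^2/(2K).
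\end{equation}

Choose $v$ with $\|v\|=r$ and $J(v)\le\mu$. Convexity gives $\bar g_k(w)\T(v-w)\le\bar J_k(v)$ for every $w$, and hence $v\T g_c(W_n)\le\mu+D_n$. In words, the drift can oppose motion in the direction $v$ only weakly. Put $u_n=v\T\bw_{c,n}/r$. For $j\ge1$,
\begin{equation}\label{window}
u_{n+j}\ge u_n+S-\frac\mu r\sum_{i=n}^{n+j-1}(\mu+D_i),\qquad
S\defeq-\frac\mu r\sum_{i=n}^{n+j-1}v\T\big(G_{i+1}\T\pi-g_c(W_i)\big).
\end{equation}
The variable $S$ is a sum of martingale differences. For large $n$, Assumption~\ref{as:noise} gives $\E S^2\ge\mu^2j\sigma^2/(2K)$. Burkholder's inequality and the third-moment hypothesis give $\E|S|^3\le C\mu^3j^{3/2}$. By the Cauchy--Schwarz inequality,
\[
\E S_+=\tfrac12\E|S|\ge\frac{(\E S^2)^2}{2\,\E|S|^3}\ge c_1\mu\sqrt j .
\]
Summing \eqref{drift} gives $\mu\sum_{i=n}^{n+j-1}\E D_i\le2\E N_n^2+C\mu^2j$. We insert these bounds in \eqref{window} and let $n\to\infty$. With constants independent of $j$,
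\[
c_1\mu\sqrt j-\frac{C_1\mu^2j}{r}\le2\sqrt{\mathcal E}+\frac{2\mathcal E}r\le C\sqrt{\mathcal E}.
\]
Let $x=c_1r/(4C_1\mu)$. If $x<1$, then $r\le C\mu$. Otherwise, choose an integer $j\in[x^2,4x^2]$. The left side is then at least $c_1\mu x/2$, which is a constant multiple of $r$. In either case, $r^2\le C(\mathcal E+\mu^2)$.

Since $N_n^2\le2\|\bw_{k,n}\|^2+3|V_n|^2$, the bounds \eqref{vbound} and \eqref{onestep} give $\mathcal E+\mu^2\le C\,\MSD_k(\mu)$. This proves \eqref{twosided}.

It remains to see that $r(\mu)^2=O(\mu)$ is equivalent to \eqref{qg}. Condition \eqref{qg} gives $r(\mu)^2\le\mu/\kappa$ for small $\mu$, because $r(\mu)\to0$. Conversely, if $r(t)^2\le t/\kappa$ for small $t$, then $\|w\|^2\le r(J(w))^2\le J(w)/\kappa$ for $w\neq0$ near the origin. \qed

\section{Proof of Theorem \ref{th:moment}}

In this proof $\mu$ is fixed, and constants may depend on it. Let $\bar b_n=\max_kb_k(\bxi_{k,n})$ and $U_n=\max_k\|\bw_{k,n}\|$. Each $U_n$ is square-integrable. Suppose that $\MSD_k(\mu)<\infty$ for some $k$. Since $U_n\le\|\bw_{k,n}\|+2|V_n|$ and $p-1<1$, inequality \eqref{vstep} gives
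\[
|V_{n+1}|\le\tfrac{1+\lambda}2|V_n|+C\big(1+\bar b_{n+1}+\|\bw_{k,n}\|\big).
\]
Hence $\sup_n\E U_n^2<\infty$. Choose $a$ such that $\PP(U_n\le a)\ge\frac12$ for all $n$ and $\PP(\bar b_1\le a)\ge\frac12$. The recursion also gives
\begin{equation}\label{slow}
\max\big\{U_t-U_{t-1},\ \|\bw_{c,t}-\bw_{c,t-1}\|\big\}\le\mu\big(\bar b_t+LU_{t-1}^{p-1}\big).
\end{equation}

Fix $n$ and a large constant $\Lambda\ge1$ that does not depend on $n$. For $1\le j<n$, put $i=n-j$ and $x=\|q_\ell(\bw_{\ell,i-1};\bxi_{\ell,i})\|$. Let $E_j$ be the event on which
\[
U_{i-1}\le a,\qquad b_{k'}(\bxi_{k',i})\le a\ \ (k'\ne\ell),\qquad x^{2-p}>\Lambda j,\qquad \sum_{t=i+1}^n\bar b_t\le2j\,\E\bar b_1 .
\]
For large $\Lambda$, on $E_j$ we have $\|\bw_{c,i}\|\ge\frac34\mu\pi_\ell x$ and $U_i\le\frac32\mu x$. As long as $U_{t-1}\le2\mu x$, the right sides of \eqref{slow} for $i<t\le n$ add up to at most
\[
Cjx^{p-1}\le Cx/\Lambda\le\mu\pi_\ell x/4 .
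\]
By induction, $U_t\le2\mu x$ and $U_t\ge\|\bw_{c,t}\|\ge\mu\pi_\ell x/2>a$ for all $i\le t\le n$. In particular, $E_j$ excludes every $E_{j'}$ with $j'<j$, so the events are disjoint.

The last condition in $E_j$ has probability at least $1/2$ by Markov's inequality. Independence of the samples and \eqref{heavy} now give
\[
\E\|\bw_{c,n}\|^2\ge\frac{(\mu\pi_\ell)^2}{32}\sum_{j=1}^{n-1}\E\big[\zeta^2\ind{\zeta^{2-p}>\Lambda j}\big].
\]
As $n\to\infty$, the sum increases to at least $\E[\zeta^2(\zeta^{2-p}/\Lambda-1)_+]=\infty$. This contradicts $\sup_n\E U_n^2<\infty$. \qed

\section{Proof of Lemma \ref{lem:extreme}}

First let $W^j$ be deterministic, with $W^j\to0$ and $g_c(W^j)\to0$. On the unit ball, $\|q_k(w;\xi)\|\le C+b_k(\xi)$. Hence $f_k(\cdot;\xi)$ is Lipschitz there with this constant, and $\|q_k^\star(\xi)\|\le C+b_k(\xi)$.

For arbitrary measurable sets $E_k^j$, let $\widehat q_k^{\,j}$ equal $q_k(w_k^j;\cdot)$ on $E_k^j$ and $q_k^\star$ elsewhere. Put
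\[
v_j\defeq\sum_k\pi_k\E\widehat q_k^{\,j}(\bxi_k)=\sum_k\pi_k\E\big[\big(q_k(w_k^j;\bxi_k)-q_k^\star(\bxi_k)\big)\ind{\bxi_k\in E_k^j}\big].
\]
For large $j$ and all $w$, the subgradient inequalities give
\[
f_k(w;\xi)\ge f_k(0;\xi)+w\T\widehat q_k^{\,j}(\xi)-2(C+b_k(\xi))\|w_k^j\|.
\]
Taking expectations shows that every limit point of the bounded sequence $v_j$ lies in $\partial J(0)$. The same holds for the sequence $v_j'$ built from the complementary sets. Since $v_j+v_j'=g_c(W^j)\to0$ and zero is extreme, $v_j\to0$.

Now fix an agent $k$ and a coordinate. Let $E_k^j$ be the set where that coordinate of $q_k(w_k^j;\cdot)-q_k^\star$ is positive, and take empty sets for the other agents. Repeating the argument with the negative sign proves $q_k(w_k^j;\cdot)\to q_k^\star$ in $L^1$. The square-integrable envelope then gives $\chi(W^j)\to0$.

For random $W^j$, the vectors $g_c(W^j)$ are bounded in $L^2$. Their distance from $\partial J(0)$ tends to zero in probability, by upper semicontinuity of the subdifferentials. Any weak limit of their laws is thus supported on $\partial J(0)$ and has mean zero. By extremality, it is the point mass at zero. Hence $(W^j,g_c(W^j))\to0$ in probability, and so $\chi(W^j)\to0$ in probability. The bound $\chi(W)\le C(1+\|W\|^2)$ and $\E\|W^j\|^2\to0$ give convergence in mean. \qed

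\section{Proof of Lemma \ref{lem:sde}}

An equation with a Borel drift of linear growth and a constant, invertible diffusion matrix has a weak solution. If pathwise uniqueness also holds, the solution is strong \cite[Sec.~5.3]{ks}. Here $g$ is monotone, so the distance between two solutions driven by the same $B$ is nonincreasing. This gives pathwise uniqueness, and also the Feller property of the semigroup $\mathcal P_t$.

The first bound in \eqref{sdemom} follows from It\^o's formula and $w\T g(w)\ge J(w)\ge0$. By \eqref{rfacts}, $J(w)\ge\mu(\|w\|/r-1)$ for all $w$, where $r=r(\mu)$. The generator applied to $\|w\|^4$ is therefore at most
\[
-4\|w\|^2J(w)+6\mu\|w\|^2\Tr R\le-\mu\|w\|^3/r+C\mu r^2 .
\]
Starting from zero, the time averages of $\E\|X_t\|^3$ are at most $Cr^3$. The Krylov--Bogoliubov argument produces an invariant law $\nu_\mu$ with the same bound.

Let $J^\delta$ be the convolution of $J$ with a smooth, even probability density supported in the ball of radius $\delta$. It is convex. By \eqref{afflip}, its derivatives of each order from two on are bounded, and $0\le J^\delta-J\le\eta_\delta\defeq L(\delta+\delta^2)$. The two subgradient inequalities give $(\nabla J^\delta(w')-g(w))\T(w'-w)\ge-\eta_\delta$. Let $X^\delta$ solve \eqref{sde} with $\nabla J^\delta$ in place of $g$, with the same noise and initial point. Then
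\begin{equation}\label{moll}
\|X_t^\delta-X_t\|^2\le2t\eta_\delta .
\end{equation}
For smooth, compactly supported $F$, the Bismut--Elworthy--Li formula \cite{el} states that
\[
v_0\T\nabla\mathcal P_t^\delta F(w)=\frac1t\,\E\Big[F(X_t^\delta)\int_0^tv_s\T(\mu R)^{-1/2}dB_s\Big],\qquad \dot v_s=-\nabla^2J^\delta(X_s^\delta)\,v_s .
\]
Convexity gives $\|v_s\|\le\|v_0\|$. Using the It\^o isometry and then letting $\delta\to0$ by \eqref{moll}, we obtain
\[
|\mathcal P_tF(w)-\mathcal P_tF(w')|\le C\|F\|_\infty\|w-w'\|/\sqrt{\mu t}.
\]
Integrating over $w$ and $w'$ proves \eqref{sdemix}. Together with bounded convergence, the same estimate shows that the invariant law is unique.

If $R=\sigma_0^2I$, the smooth equation has invariant density proportional to $\exp(-2J^\delta/(\mu\sigma_0^2))$. Invariance passes to the limit by \eqref{moll} and the uniform convergence of $J^\delta$. \qed

\section{Proof of Theorem \ref{th:constant}}

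We couple the centroid with \eqref{sde} over a time long enough for \eqref{sdemix} to apply. The device of matching blocks of noise with Gaussian vectors is used for contractive recursions in \cite{prelimit}. Here monotonicity and \eqref{sdemix} replace contraction.

Let $\rho$ be as in Appendix~\ref{app:order}. Then $\rho\to0$, and we claim that $\mu/\rho\to0$. This is clear in case (b). In case (a), zero is a boundary point of $\partial J(0)$, so $J(tu)=o(t)$ as $t\downarrow0$ for some unit vector $u$. Hence $r(\mu)/\mu\to\infty$.

\emph{Step 1: the time window.} Fix $T\ge1$ and an integer $m\ge1$. Consider $\lceil T\rho^2/(m\mu^2)\rceil$ consecutive blocks of $m$ iterations. Let $n_*$ be their total length and $t_*=\mu n_*$. For small $\mu$, we have $T\rho^2\le\mu t_*\le2T\rho^2\le1$. Start the window at any time so late that, from then on,
\[
\E N_n^2\le C\rho^2,\qquad \E|V_n|^2\le C\mu^2,
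\]
and relabel that time as zero. The constants below do not depend on $T$, $m$ or the starting time.

The average of $\E g_c(W_n)$ over the window equals $\E(\bw_{c,0}-\bw_{c,n_*})/t_*$, whose norm is at most $C\mu/\rho$. We apply Lemma~\ref{lem:extreme} to $W_n$ at a uniformly random time in the window. The average of $\E\chi(W_n)$ then tends to zero with $\mu$. The convergence is uniform in the starting time, since the lemma applies to every sequence. In particular, each $q_k^\star$ is an $L^2$ limit of $q_k(w;\cdot)$ along points $w\to0$. Assumption~\ref{as:noise} therefore gives $R\succ0$.

\emph{Step 2: the coupling.} The vectors $s_n^\star=\sum_k\pi_kq_k^\star(\bxi_{k,n})$ are independent and identically distributed, with mean zero and covariance $R$. Let $e_m$ be the quadratic Wasserstein distance between the law of $m^{-1/2}\sum_{n=1}^ms_n^\star$ and the centered Gaussian law with covariance $R$. The central limit theorem and equality of second moments give $e_m\to0$.

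In each block, we couple the sum optimally with a Gaussian increment and interpolate with an independent Brownian bridge. This constructs a Brownian motion $B$ such that the pairs (data, Brownian increments) of different blocks are independent of each other and of $\F_0$, and
\begin{equation}\label{blockclt}
\E\Big\|\mu\sum_{n=im+1}^{(i+1)m}s_n^\star+(\mu R)^{1/2}\big(B_{(i+1)m\mu}-B_{im\mu}\big)\Big\|^2=m\mu^2e_m^2 .
\end{equation}
Let $X$ solve \eqref{sde} with this $B$ and $X_0=\bw_{c,0}$. By \eqref{sdemom}, $\E\|X_t\|^2\le CT\rho^2$ on $[0,t_*]$. The time average of $\E g(X_t)$ equals $\E(X_0-X_{t_*})/t_*$ and tends to zero. Thus Lemma~\ref{lem:extreme} also applies to $\one X_t\T$ at a uniformly random time. Define
\[
\alpha_i^2\defeq\frac1{m\mu}\int_{im\mu}^{(i+1)m\mu}\E\big[\chi(W_{\lfloor t/\mu\rfloor})+\chi(\one X_t\T)\big]dt\le C .
\]
For fixed $T$ and $m$, the average $\bar\alpha$ of the $\alpha_i$ over the blocks tends to zero with $\mu$, uniformly in the starting time.

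\emph{Step 3: the error over one block.} Write $\|\cdot\|_2$ for the $L^2$ norm. Put
\[
\Delta_i=\bw_{c,im}-X_{im\mu},\qquad \Gamma_k(t)=g_k(\bw_{k,\lfloor t/\mu\rfloor})-g_k(X_t).
\]
With integrals taken over block $i$,
\[
\Delta_{i+1}=\Delta_i-\sum_k\pi_k\int\Gamma_k(t)\,dt-Z_i,\qquad \int\|\Gamma_k(t)\|_2\,dt\le Cm\mu\alpha_i .
\]
Here $Z_i$ is the vector in \eqref{blockclt} plus the sum, over the block, of the martingale differences $\mu(G_n\T\pi-g_c(W_{n-1})-s_n^\star)$. It has mean zero given $\F_0$ and the earlier blocks, and $\|Z_i\|_2\le C\mu\sqrt m\,(\alpha_i+e_m)$.

Within the block, the disagreement bound and the bounded second moments of the gradients give
\[
\|\bw_{k,\lfloor t/\mu\rfloor}-X_t-\Delta_i\|_2\le Cm\mu .
\]
Monotonicity of $g_k$ gives $(\bw_{k,\lfloor t/\mu\rfloor}-X_t)\T\Gamma_k(t)\ge0$. Hence $-\E\Delta_i\T\Gamma_k(t)\le Cm\mu\|\Gamma_k(t)\|_2$. Expanding the square and using $\alpha_i\le C$, we obtain
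\[
\E\|\Delta_{i+1}\|^2\le\E\|\Delta_i\|^2+Cm\mu^2\big(m\alpha_i+e_m^2\big).
\]
Summing over the blocks gives
\begin{equation}\label{track}
\E\|\bw_{c,n_*}-X_{t_*}\|^2\le CT\rho^2\big(m\bar\alpha+e_m^2\big).
\end{equation}

\emph{Step 4: passage to the limit.} By \eqref{sdemix} and $r(\mu)\le\rho$, an extension of the probability space carries $\Xi\sim\nu_\mu$ with $\PP(\Xi\ne X_{t_*})\le C/\sqrt T$. For vectors $u,v$ and numbers $\delta,\Lambda>0$,
\[
\|u-v\|^2\le\delta^2+4\Lambda^2\ind{\|u-v\|>\delta}+4\|u\|^2\ind{\|u\|>\Lambda}+4\|v\|^2\ind{\|v\|>\Lambda}.
\]
We apply this to $u=\bw_{c,n_*}/\rho$ and $v=\Xi/\rho$, and use \eqref{track}, \eqref{scalarconc} and \eqref{sdemom}. The window may end at any sufficiently late time. Writing $\mathcal W_2$ for the quadratic Wasserstein distance, we get
\[
\limsup_{\mu\to0}\,\limsup_{n\to\infty}\frac{\mathcal W_2(\mathrm{law}(\bw_{c,n}),\nu_\mu)^2}{\rho^2}
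\le\delta^2+C\Lambda^2\Big(\frac{Te_m^2}{\delta^2}+\frac1{\sqrt T}\Big)+16\,\omega(\Lambda/2)+\frac C\Lambda .
\]
Let $m\to\infty$, then $T\to\infty$, then $\Lambda\to\infty$ and $\delta\to0$. This shows that the left side is zero. By \eqref{vbound} and $\mu=o(\rho)$, the same holds for $\bw_{k,n}$. Both laws have second moments $O(\rho^2)$, so
\[
\limsup_{n\to\infty}\Big|\E\|\bw_{k,n}\|^2-\int\|w\|^2d\nu_\mu\Big|=o(\rho^2).
\]
In case (b), this is the claim. In case (a), the lower bound in \eqref{twosided} turns it into \eqref{exact}.

Finally, suppose that $g(w)=Hw+o(\|w\|)$. Then $r(\mu)^2=O(\mu)$. It\^o's formula for $w\T H^{-1}w$ in stationarity gives
\[
2\int w\T H^{-1}g(w)\,d\nu_\mu=\mu\,\Tr(H^{-1}R).
\]
For every $\delta>0$, we have $|w\T H^{-1}g(w)-\|w\|^2|\le\delta\|w\|^2+C_\delta\|w\|^3$. By \eqref{sdemom}, it follows that $\int\|w\|^2d\nu_\mu=\frac\mu2\Tr(H^{-1}R)+o(\mu)$, which proves \eqref{trace}. \qed

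\section{Proof of Corollary \ref{cor}}

We use the original coordinates. Let $\vartheta(t)=\ln(1+e^t)$. For a unit vector $u$ and $t\ge0$, we have $J(tu)\ge t\,\E(\epsilon-\bz\T u)_+$. By \eqref{nonsep} and compactness of the sphere, $J$ is coercive and has a minimizer $w^\star$.

Suppose that $w^\star\ne0$. Put $u=w^\star/\|w^\star\|$ and $\boldsymbol m=\epsilon\|w^\star\|-\bz\T w^\star$. The risk is $C^2$ near $w^\star$, with
\[
\nabla^2J(w^\star)=\E\big[\vartheta''(\boldsymbol m)(\bz-\epsilon u)(\bz-\epsilon u)\T\big]+\frac{\epsilon\,\E\vartheta'(\boldsymbol m)}{\|w^\star\|}\,(I-uu\T).
\]
Both terms are positive semidefinite. The kernel of the second is spanned by $u$, and the first is positive along $u$ by \eqref{nonsep}. The Hessian is therefore positive definite, which gives \eqref{qg}.

To treat the origin, we use $\vartheta(t)=\ln2+t/2+\ln\cosh(t/2)$. For a unit vector $u$ and $t\ge0$,
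\begin{equation}\label{origin}
J(tu)-J(0)=\frac t2\big(\epsilon-u\T\E\bz\big)+\E\ln\cosh\frac{t(\epsilon-\bz\T u)}2 .
\end{equation}
The last term is nonnegative and $O(t^2)$. Thus the origin is a minimizer exactly when $\epsilon\ge\|\E\bz\|$. For $t\le1$, that term is at least $ct^2\,\E\min\{(\epsilon-\bz\T u)^2,1\}$. By \eqref{nonsep}, this expectation is bounded away from zero on the sphere. So \eqref{qg} also holds when $w^\star=0$. In both cases, \eqref{qg} and convexity imply uniqueness.

Since $\|q_k(w;\xi)\|\le\|h\|+\epsilon$, Assumption~\ref{as:growth} holds with $b_k=\|h\|+\E\|\bh_k\|+2\epsilon$. Theorem~\ref{th:order}(b) with $p=1$ gives \eqref{omu}. If $\epsilon>\|\E\bz\|$, then \eqref{origin} gives $r(\mu)\le2\mu/(\epsilon-\|\E\bz\|)$, and Theorem~\ref{th:order}(a) applies. If $\epsilon<\|\E\bz\|$, then $w^\star\ne0$, and Theorem~\ref{th:constant} applies. This proves (i).

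For (ii), fix $w$. Given $\bh_\ell$, the event $\boldsymbol\gamma_\ell\bh_\ell\T w\le0$ has probability at least $\eta$. On this event, the factor $\vartheta'$ in the gradient is at least $1/2$, so $\|q_\ell\|\ge(\|\bh_\ell\|-\epsilon)_+/2$. Hence \eqref{heavy} holds with $\zeta$ equal to $(\|\bh_\ell\|-\epsilon)_+/2$ times an independent Bernoulli variable of mean $\eta$. Theorem~\ref{th:moment} with $p=1$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus, ``Intriguing properties of neural networks,'' in \emph{Proc. ICLR}, 2014.

\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu, ``Towards deep learning models resistant to adversarial attacks,'' in \emph{Proc. ICLR}, 2018.

\bibitem{cao} Y.~Cao, E.~Rizk, S.~Vlaski, and A.~H. Sayed, ``Multi-agent adversarial training using diffusion learning,'' in \emph{Proc. IEEE ICASSP}, 2023, arXiv:2303.01936.

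\bibitem{cao2} Y.~Cao, E.~Rizk, S.~Vlaski, and A.~H. Sayed, ``Decentralized adversarial training over graphs,'' arXiv:2303.13326.

\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.

\bibitem{ying} B.~Ying and A.~H. Sayed, ``Performance limits of stochastic sub-gradient learning, Part II: Multi-agent case,'' \emph{Signal Processing}, vol.~144, 2018.

\bibitem{sayed} A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Foundations and Trends in Machine Learning}, vol.~7, 2014.

\bibitem{gadat} S.~Gadat and F.~Panloup, ``Optimal non-asymptotic analysis of the Ruppert--Polyak averaging stochastic algorithm,'' \emph{Stochastic Process. Appl.}, vol.~156, 2023.

\bibitem{subquad} Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie, ``A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression,'' arXiv:2504.08178, 2025.

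\bibitem{chen} Z.~Chen, S.~Mou, and S.~T. Maguluri, ``Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~6, 2022.

\bibitem{wang} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang, and S.~T. Maguluri, ``Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds,'' arXiv:2602.13960, 2026.

\bibitem{flat} J.~Zhang, C.~Mao, and D.~Mukherjee, ``Scaling limits of constant-stepsize SGD at flat minima,'' arXiv:2607.16384, 2026.

\bibitem{pemantle} R.~Pemantle and J.~S. Rosenthal, ``Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$,'' \emph{Stochastic Process. Appl.}, vol.~82, 1999.

\bibitem{stoyan} A.~M\"uller and D.~Stoyan, \emph{Comparison Methods for Stochastic Models and Risks}, Wiley, 2002.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``On the characteristics of the general queueing process, with applications to random walk,'' \emph{Ann. Math. Statist.}, vol.~27, 1956.

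\bibitem{shapiro} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, \emph{Lectures on Stochastic Programming: Modeling and Theory}, SIAM, 2009.

\bibitem{olech} C.~Olech, ``Extremal solutions of a control system,'' \emph{J. Differential Equations}, vol.~2, 1966.

\bibitem{visintin} A.~Visintin, ``Strong convergence results related to strict convexity,'' \emph{Comm. Partial Differential Equations}, vol.~9, 1984.

\bibitem{ks} I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{el} K.~D. Elworthy and X.-M. Li, ``Formulae for the derivatives of heat semigroups,'' \emph{J. Funct. Anal.}, vol.~125, 1994.

\bibitem{prelimit} Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie, ``Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA,'' in \emph{Proc. ACM SIGMETRICS}, 2024.

\end{thebibliography}

\end{document}
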